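# Ordered Weighted ℓ₁ Regression with Replicated Gaussian Covariates: Matching Worst-Case Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study constrained *ordered weighted ℓ₁* (OWL) regression with $n$ measurements and $p$ Gaussian covariates that form independent groups of identical copies. For $s$-sparse signals in the unit ball and noise tolerance $\varepsilon$, Figueiredo and Nowak (2016) bounded the error by $O(\kappa\sqrt{s\log p/n}+\varepsilon)$, where $\kappa$ is the ratio of the largest weight to the average weight. We replace this bound by an explicit function of the weights and prove a matching worst-case lower bound. The match holds for all strictly decreasing weights and $2\le s\le n$, up to universal factors in the error and in $n$, with errors truncated at 1.

Once $n$ exceeds a constant times $\kappa^2s\log(ep/s)$, the factor $\sqrt{\log p}$ disappears, and for OSCAR weights the error is $O(s/n+\varepsilon)$. We also determine the worst-case order of the number of noiseless measurements needed for exact recovery. For $s\le p/2$, it is $s^{1/3}p^{2/3}$ for OSCAR without an ℓ₁ term, and $s\log^2(ep/s)$ for the SLOPE weights $\sqrt{\log(ep/i)}$. Both need only $O(s\log(ep/s))$ measurements when the covariates are independent.

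## 1 Introduction

Regression problems with many covariates often contain groups of covariates that carry the same information. The ℓ₁ penalty is indifferent to how a coefficient is shared within such a group. The *ordered weighted ℓ₁* (OWL) norms (Zeng and Figueiredo, 2014; Bogdan et al., 2015), which include OSCAR (Bondell and Reich, 2008) and SLOPE, resolve this ambiguity in favour of equal shares.

Figueiredo and Nowak (2016) proved that OWL gives equal coefficients to identical covariates, and they obtained an error bound that does not depend on the group sizes. Their bound decays like $n^{-1/2}$ even without noise, and it involves the weights through a single ratio. It leaves open how large the error really is, and which weights tolerate replication. This paper answers both questions in the worst case. Its contributions are as follows.

a) For replicated Gaussian covariates, we give upper and lower error bounds in terms of one explicit function of the weights. The upper bound improves the rate of Figueiredo and Nowak, quadratically in the case of OSCAR.

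b) We deduce a formula for the worst-case sample size of exact recovery. It shows that replication can be costly for standard weights.

c) For Gaussian designs with arbitrary correlations, we give a second pair of matching worst-case bounds, for the prediction error.

The paper is theoretical, and the numerical constants have not been optimized.

### Notation

For $x\in\mathbb R^p$, $|x|_{[i]}$ is the $i$-th largest magnitude of its entries, and $\pi_x(t)=\#\{i:|x_i|>t\}$. The vector $x_I$ agrees with $x$ on $I$ and vanishes elsewhere, and $\mathbf 1_I$ is the indicator of $I$. Weights satisfy $w_1\ge\dots\ge w_p\ge0$ and $w_1>0$. We write
$$W(k)=\sum_{i\le k}w_i,\qquad \bar w=\frac{W(p)}p,\qquad \kappa=\frac{w_1}{\bar w},\qquad \omega_s=\Big(\sum_{i\le s}w_i^2\Big)^{1/2}.$$
The Gaussian width of a set is $\operatorname{gw}(T)=\mathbb E\sup_{z\in T}\langle g,z\rangle$, with $g$ standard Gaussian. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. Throughout, $c=10^{-6}$, and $K\ge10$ is a universal integer fixed in Lemma 4.1.

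### 1.1 Definitions and Problem Formulation

The OWL norm is $\Omega(x)=\sum_iw_i|x|_{[i]}$. We observe $y=Ax^\star+\nu$, and $\widehat x$ denotes a solution of one of the problems
$$\min_x\ \Omega(x)\quad\text{s.t.}\quad \tfrac1n\|Ax-y\|_2^2\le\varepsilon^2,\tag{1}$$
$$\min_x\ \Omega(x)\quad\text{s.t.}\quad \tfrac1n\|Ax-y\|_1\le\varepsilon.\tag{2}$$
All results apply to both problems. The noise $\nu$ is *admissible* if $x^\star$ is feasible for the problem being solved, and nothing else is assumed about it. For either problem, admissibility gives
$$\tfrac1n\|A(\widehat x-x^\star)\|_1\le2\varepsilon.\tag{3}$$

The design is $A=BC$, where $B$ has $n$ rows and i.i.d. $\mathcal N(0,1)$ entries, and $C$ is a fixed matrix with columns $c_1,\dots,c_p$. A *group* is a maximal set of indices whose columns in $C$ agree up to sign. Since $\Omega$ is invariant under sign changes, we take the columns in a group to be equal. The integer $r\le p$ is an upper bound on the number of groups, so $r=p$ is always allowed.

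The design is *replicated* if every $c_i$ is a canonical basis vector. The vector $\bar x$ is obtained by averaging $x$ within each group, so $C\bar x=Cx$. Under a replicated design, the estimation target is $\bar x^\star$.

Our bounds depend on an integer $m\ge1$, which is taken proportional to $n$. For $m\le r$, a *window* is a pair of integers $(k,L)$ with $k\ge0$ and $m\le L\le p-k$. It stands for the ranks $k+1,\dots,k+L$. For $m>r$ there are no windows. Each window has a mean weight and a threshold,
$$\mu(k,L)=\frac{W(k+L)-W(k)}{L},\qquad \tau(k,L)=\sqrt{\frac1m\log\Big(e\min\Big\{\frac{p-k}{L},\frac rm\Big\}\Big)} .$$
Given $\omega>0$, call a window *light* if $\mu(k,L)\le\omega\,\tau(k,L)$, and define
$$\Gamma(m,\omega)=\max_{(k,L)\text{ light}}\ \frac{L\,\tau(k,L)}{k}.\tag{4}$$
An empty maximum is $0$, and a light window with $k=0$ gives $\Gamma=\infty$. Unless stated otherwise, $\omega=\omega_s$.

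### 1.2 Preview of the Main Results and Related Work

For replicated designs, strictly decreasing weights and $s$-sparse $x^\star$, Theorem 1.1 of Figueiredo and Nowak (2016) gives
$$\mathbb E\|\widehat x-\bar x^\star\|_2\lesssim \kappa\,\|x^\star\|_2\sqrt{\frac{s\log p}{n}}+\varepsilon.\tag{5}$$
Our main result is a two-sided replacement for (5).

**Theorem 1.1.** *Let $2\le s\le\min\{n,r\}$ and $\varepsilon\ge0$, and let the weights be strictly decreasing.*

*(i) Let $1\le m\le cn$, and fix a replicated design with at most $r$ groups. With probability at least $1-e^{-n/80}$, the following holds for every $x^\star$ whose support meets at most $s$ groups and every admissible $\nu$. Each solution is constant on groups and satisfies*
$$\|\widehat x-\bar x^\star\|_2\le\max\big\{4\varepsilon,\ \Gamma(m,\omega_s)\,\|x^\star\|_1\big\}.$$

*(ii) Let $m\ge Kn$. There are a replicated design with at most $r$ groups and an $s$-sparse $x^\star$ with $\|x^\star\|_2\le1$ such that, for $\nu=0$ and with probability at least $0.49$, each solution satisfies*
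$$\|\widehat x-\bar x^\star\|_2\ge c\,\min\big\{1,\ \varepsilon+\sqrt s\,\Gamma(m,\omega_s)\big\}.$$

An $s$-sparse vector in the unit ball has $\|x^\star\|_1\le\sqrt s$. The worst-case error of OWL is therefore $\varepsilon+\sqrt s\,\Gamma$, up to truncation at 1 and universal factors in the error and the sample size.

Formula (4) can be read as follows. A signal involving few groups may occupy many ranks, say $k$, so spurious coefficients are charged only the weights beyond rank $k$. On a light window, this charge is outweighed by the saving from shrinking the true coefficients. The discount ends when the spurious coefficients reach the $k$-th largest true one, which is at most $\|x^\star\|_1/k$.

The next two corollaries evaluate the formula. They keep the standing assumptions of Theorem 1.1, and $K_1,c_1>0$ are universal constants.

**Corollary 1.1.** *For a replicated design with at most $r$ groups, each bound below holds with probability at least $1-e^{-n/80}$, for all $s$-sparse $x^\star$ with $\|x^\star\|_2\le1$ and all admissible $\nu$.*

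*(a) If $n\ge K_1\kappa^2s\log(er/s)$, then $\|\widehat x-\bar x^\star\|_2\lesssim\varepsilon+\kappa\sqrt{s/n}$.*

*(b) For the OSCAR weights $w_i=\lambda_1+\lambda_2(p-i)$ with $\lambda_1\ge0$ and $\lambda_2>0$, if $n\ge K_1s\log(er/s)$, then*
$$\|\widehat x-\bar x^\star\|_2\lesssim\varepsilon+s/n .$$

*(c) For the SLOPE weights $w_i=\sqrt{\log(ep/i)}$, put $D=s\log(ep/s)$. If $n\ge K_1D$, then $\|\widehat x-\bar x^\star\|_2\lesssim\varepsilon+e^{-c_1n/D}$.*

*The order $s/n$ in (b) is attained, in the sense of Theorem 1.1 (ii), when $\lambda_1=0$ and $n\le c_1\min\{r,(sp^2)^{1/3}\}$.*

**Corollary 1.2.** *Let $\varepsilon=0$, and put*
$$n^\star=\max_{1\le j\le r}\ \rho_j\log\Big(1+\frac j{\rho_j}\Big),\qquad \rho_j=\frac{w_1^2+\dots+w_s^2}{w_{p+1-j}^2},$$
*where a term with $\rho_j=\infty$ equals $j$.*

*(a) If $n\ge K_1n^\star$, then for each replicated design with at most $r$ groups, with probability at least $1-e^{-n/80}$, we have $\widehat x=\bar x^\star$ for all $s$-sparse $x^\star$.*

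*(b) If $n\le c_1n^\star$, then for some such design and signal, with probability at least $0.49$, $\bar x^\star$ is not a solution.*

For $r=p$ and $s\le p/2$, this gives the following orders.

| Weights | $n^\star$ |
|---|---|
| $w_1\le2w_p$ | $s\log(ep/s)$ |
| SLOPE, $w_i=\sqrt{\log(ep/i)}$ | $s\log^2(ep/s)$ |
| OSCAR with $\lambda_1=0$ | $s^{1/3}p^{2/3}$ |

With independent columns, the last two choices recover exactly from $O(s\log(ep/s))$ measurements (Appendix A). Figueiredo and Nowak concluded from (5) that replication costs no additional measurements. That conclusion is valid at a fixed precision and for bounded $\kappa$. The table shows that it does not extend to exact recovery, even for OSCAR, where $\kappa\le2$.

Optimal rates for SLOPE are known for independent covariates (Su and Candès, 2016) and under restricted eigenvalue conditions (Bellec et al., 2018). These assumptions exclude identical columns. Chen and Banerjee (2015) bound geometric parameters of the OWL norm in terms of the number of nonzero coefficients, which for $\bar x^\star$ may be of order $p$. Bühlmann et al. (2013) and Dalalyan et al. (2017) treat correlated covariates for Lasso-type methods, and Bogdan et al. (2022) characterize when SLOPE recovers the pattern of signs and ties.

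Two other lines of work are closer in method. Lecué and Mendelson (2017) obtain rates governed by the norm of the signal, including for SLOPE, and Bellec (2019) obtains such rates for ℓ₁ under arbitrary covariance. Theorem 3.1 (a) below is of this type, whereas Theorem 1.1 also exploits the sparsity of the signal. For a fixed signal and an i.i.d. design, exact recovery is governed by the size of a descent cone (Chandrasekaran et al., 2012; Amelunxen et al., 2014), and the first row of the table is what that theory would suggest. We know of no earlier evaluation of the worst case over replication patterns for general weights.

Section 2 collects deterministic facts. Sections 3 and 4 prove the two parts of Theorem 1.1 and their analogues for general Gaussian designs. The corollaries are proved in Appendix A.

## 2 OWL Clustering and Level Sets

### 2.1 Averaging within Groups

We use the following clustering result.

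**Theorem 2.1** (Figueiredo and Nowak, 2016, Theorem 1.1 (i)). *If the weights are strictly decreasing, every solution of (1) or (2) has equal coefficients on identical columns of $A$.*

For any weights, $\bar x$ is an average of permutations of $x$. Convexity and the Cauchy–Schwarz inequality therefore give, respectively,
$$\Omega(\bar x)\le\Omega(x),\qquad\qquad \Omega(x)\le\omega_s\|x\|_2\ \text{ for $s$-sparse }x.\tag{6}$$

### 2.2 The Cost of Additional Coefficients

Since $|x|_{[i]}=\int_0^\infty 1\{\pi_x(t)\ge i\}\,dt$, we have $\Omega(x)=\int_0^\infty W(\pi_x(t))\,dt$ and $\|x\|_1=\int_0^\infty\pi_x(t)\,dt$. If $x$ and $u$ have disjoint supports, it follows that
$$\Omega(x+u)-\Omega(x)=\int_0^\infty\big[W(\pi_x(t)+\pi_u(t))-W(\pi_x(t))\big]\,dt.\tag{7}$$
This identity drives the upper bounds. The lower bounds use the next estimate.

**Lemma 2.1.** *Let $(k,L)$ be a window, and let $u$ have at most $p-k$ nonzero entries. If $\max\{\|u\|_1,L\|u\|_\infty\}\le\gamma$, then $\sum_{i\le p-k}w_{k+i}|u|_{[i]}\le\gamma\,\mu(k,L)$.*

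*Proof.* The weights are non-increasing, so under the two constraints the sum is largest when the first $L$ magnitudes equal $\gamma/L$. □

## 3 OWL Error Bounds

In this section the weights need not be strictly decreasing, and different groups may be correlated.

### 3.1 General OWL Error Bound

Define
$$\Theta(m)=\max_{(0,L)\text{ a window}}\frac{\tau(0,L)}{\mu(0,L)},$$
with $\Theta(m)=0$ if $m>r$.

**Theorem 3.1.** *Let $C$ have at most $r$ groups and columns of Euclidean norm at most 1, and let $1\le m\le cn$. Each statement below holds with probability at least $1-e^{-n/80}$, for all admissible $\nu$ and all solutions.*

*(a) For every $x^\star\in\mathbb R^p$,*
$$\|C(\widehat x-x^\star)\|_2\le\max\{4\varepsilon,\ \Theta(m)\,\Omega(x^\star)\}.$$

*(b) Let $1\le s\le r$. Suppose that the matrix $C_0$ made of one column from each group satisfies $\|C_0z\|_2\ge\phi\|z\|_2$ for all $z$, where $0<\phi\le1$. For every $x^\star$ whose support meets at most $s$ groups,*
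$$\|C(\widehat x-x^\star)\|_2\le\max\{4\varepsilon,\ \Gamma(m,\omega_s/\phi)\,\|x^\star\|_1\}.$$
*If every union of at most $s$ groups has at most $k_0$ elements, the maximum in (4) may be restricted to $k\le k_0$.*

Part (a) recovers, up to a universal factor, the general-design bound of Figueiredo and Nowak (2016, Theorem 3.1). Indeed, $\Theta(m)\le\bar w^{-1}\sqrt{\log(ep)/m}$ and $\Omega(x^\star)\le w_1\|x^\star\|_1$. The largest column norm of $C$, normalized here to 1, is at most their factor $\min\{\|C\|_1,\|C\|_2\}$. Finally, the error never exceeds $\|\widehat x-x^\star\|_1\le2\kappa\|x^\star\|_1$, so both parts hold in expectation after adding $2\kappa\|x^\star\|_1e^{-n/80}$.

*Proof.* (Theorem 1.1 (i)) A replicated design has $\phi=1$. By Theorem 2.1, $h=\widehat x-\bar x^\star$ is constant on groups. The entries of $Ch$ are the group sums of $h$, so $\|h\|_2\le\|Ch\|_2$. Now apply Theorem 3.1 (b). □

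### 3.2 Proof of Theorem 3.1

We first recall a standard form of the inequality of Gordon (1985).

**Lemma 3.1.** *Let $T$ be a nonempty set of unit vectors, $Y$ a finite set of vectors of common norm $\eta$, and $G$ a standard Gaussian matrix of compatible size. For $t>0$, with probability at least $1-e^{-t^2/2}$,*
$$\inf_{z\in T}\max_{y\in Y}\langle y,Gz\rangle\ge\operatorname{gw}(Y)-\eta\operatorname{gw}(T)-\eta t.$$

*Proof.* Let $g_0$, $g$, $g'$ be a scalar and two vectors, standard Gaussian and independent of each other and of $G$. Gordon's comparison of $\langle y,Gz\rangle+\eta g_0$ with $\langle g,y\rangle+\eta\langle g',z\rangle$ shows that the left side has mean at least $\operatorname{gw}(Y)-\eta\operatorname{gw}(T)$. The left side is $\eta$-Lipschitz in $G$, so Gaussian concentration applies. □

The main probabilistic step controls a vector through its level sets outside an index set $I$. Put $M=p-|I|$ and $N=\min\{M,r\}$. If $N<m$, let $\Lambda\equiv0$. Otherwise, let $\ell=\log(eN/m)$, $\Lambda(0)=0$ and
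$$\Lambda(L)=L\sqrt{\frac{\min\{\ell,\ \log(eM/L)\}}{m}},\qquad 1\le L\le M.$$
In the latter case,
$$\Lambda(L)=\tfrac Lm\Lambda(m)\quad(L\le m),\qquad\quad \Lambda(L)\le L\,\tau(k,L)\quad(m\le L\le M,\ k\le|I|).\tag{8}$$
Define the positively homogeneous function $F(h)=\int_0^\infty\Lambda(\pi_{h_{I^c}}(t))\,dt$.

**Lemma 3.2.** *Let $C$ and $m$ be as in Theorem 3.1, and suppose that $\{c_i:i\in I\}$ spans a space $E$ of dimension at most $m$. With probability at least $1-e^{-n/72}$, every $h\in\mathbb R^p$ satisfies*
$$\|Ch\|_2\le\max\Big\{\frac2n\|Ah\|_1,\ \frac12F(h)\Big\}.$$

The proof combines two known devices. One is the bound on order statistics of dependent Gaussian variables used by Bellec et al. (2018). The other is Maurey's sampling argument (Pisier, 1981), which Bellec (2019) applied to localized widths.

*Proof.* Let $T=\{Ch:\|Ch\|_2=1,\ F(h)\le2\}$. If $T$ is empty, the claim follows by homogeneity. Otherwise, it suffices to show that
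$$\operatorname{gw}(T)\le70\sqrt m.\tag{9}$$
Indeed, Lemma 3.1 with $Y=\{\pm1\}^n$ and $t=\sqrt n/6$ then gives
$$\inf_{z\in T}\tfrac1n\|Bz\|_1\ge\sqrt{2/\pi}-0.07-\tfrac16>\tfrac12,$$
and $Ch/\|Ch\|_2\in T$ whenever $\|Ch\|_2>F(h)/2$.

If $N<m$, then $T$ lies in a space of dimension at most $2m$, and (9) holds. Assume $N\ge m$, and let $P$ be the orthogonal projector onto $E^\perp$. Then $\operatorname{gw}(T)\le\sqrt m+\operatorname{gw}(PT)$.

*Step 1: splitting the levels.* The set $\mathcal D=\{\pm Pc_i:i\notin I\}$ has at most $2N$ points, all in the unit ball. Let $\alpha=2\sqrt{m/\ell}$, and let $\mathcal V$ be the convex hull of the vectors
$$\frac{2\sqrt m}{|S|\sqrt{\log(eM/|S|)}}\sum_{i\in S}\sigma_iPc_i,\qquad \emptyset\ne S\subseteq I^c,\quad \sigma_i=\pm1.$$
For $z=Ch\in T$ with $F(h)\le2$, we have
$$Pz=\int_0^\infty\sum_{i\notin I:\,|h_i|>t}\operatorname{sign}(h_i)\,Pc_i\ dt.$$
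Split the integral according to which term attains the minimum in $\Lambda(\pi_{h_{I^c}}(t))$. This yields
$$Pz=z'+z'',\qquad z'\in\alpha\operatorname{conv}\mathcal D,\quad z''\in\mathcal V.$$

*Step 2: the width of $\mathcal V$.* Put $\xi_i=\langle g,Pc_i\rangle$ and $Z=M^{-1}\sum_{i\notin I}e^{\xi_i^2/4}$. Then $Z\ge1$ and $\mathbb EZ\le\sqrt2$. By Jensen's inequality,
$$\frac1{|S|}\sum_{i\in S}|\xi_i|\le2\sqrt{\log(MZ/|S|)}\le2\sqrt{Z\log(eM/|S|)}.$$
Hence $\operatorname{gw}(\mathcal V)\le4\sqrt m\,\mathbb E\sqrt Z\le6\sqrt m$.

*Step 3: the case $\ell\ge m$.* Here $\log(2N)\le\ell+\log m\le2\ell$. Therefore
$$\operatorname{gw}(PT)\le\alpha\sqrt{2\log(2N)}+6\sqrt m\le10\sqrt m.$$

*Step 4: the case $\ell<m$.* Let $q=\lceil m/\ell\rceil$, so that $q\le N$ and $q\ell\le2m$. Let $\mathcal F$ consist of $\alpha$ times the averages of $q$ points of $\mathcal D$, with repetition allowed. Then
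$$\log|\mathcal F|\le\log\binom{2N+q-1}{q}\le q\log\frac{3eN}{q}\le q(\log3+\ell+\log\ell)\le6m.$$
For $f\in\mathcal F$, define
$$Z_f=\sup_{v\in\mathcal V}\frac{|\langle g,f+v\rangle|}{1+\|f+v\|_2}.$$
If $v_0$ minimizes $\|f+v\|_2$ over the symmetric set $\mathcal V$, then
$$Z_f\le\frac{|\langle g,f+v_0\rangle|}{1+\|f+v_0\|_2}+2\sup_{v\in\mathcal V}\langle g,v\rangle,$$
so $\mathbb EZ_f\le1+12\sqrt m$. Each $Z_f$ is 1-Lipschitz in $g$, and Gaussian concentration gives
$$\mathbb E\max_{f\in\mathcal F}Z_f\le1+12\sqrt m+\sqrt{2\log|\mathcal F|}\le17\sqrt m.$$

Now fix $g$ and $z\in T$. Sampling $q$ points independently from a convex representation of $z'$ gives a random $f\in\mathcal F$ with $\mathbb E_ff=z'$ and $\mathbb E_f\|f-z'\|_2^2\le\alpha^2/q\le4$. Thus $\mathbb E_f\|f+z''\|_2\le\|Pz\|_2+2\le3$, and
$$\langle g,Pz\rangle=\mathbb E_f\langle g,f+z''\rangle\le4\max_{f\in\mathcal F}Z_f.$$
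It follows that $\operatorname{gw}(PT)\le68\sqrt m$, which proves (9). □

*Proof.* (Theorem 3.1) For (a), take $I=\emptyset$ and $h=\widehat x-x^\star$. By (8) and the concavity of $W$, we have $\Lambda(L)\le\Theta(m)W(L)$ for all $L$. Hence
$$F(h)\le\Theta(m)\,\Omega(h)\le2\,\Theta(m)\,\Omega(x^\star).$$
Lemma 3.2 and (3) give the claim.

For (b), put $\omega=\omega_s/\phi\ge\omega_s$, and let $\Gamma$ be the maximum in (4), restricted to $k\le k_0$ if desired. We may assume $\Gamma<\infty$, so that no window with $k=0$ is light.

*Step 1: a union bound.* We have $\mu(0,s)\le\omega_s/\sqrt s$, and every threshold is at least $m^{-1/2}$. If $m<s$, the window $(0,s)$ would be light, so $m\ge s$. If $m\le r$, the window $(0,m)$ is not light, which forces $s\log(er/m)<m$. Therefore
$$\log\binom rs\le s\log\frac{er}m+s\log\frac ms\le2m.$$
If $m>r$, the same bound follows from $\binom rs\le2^r$.

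Apply Lemma 3.2 to every union $I$ of $s$ groups, or to the union of all groups if there are fewer than $s$. The total failure probability is at most $e^{2m-n/72}\le e^{-n/80}$. Choose such an $I$ containing the support of $x^\star$.

*Step 2: optimality.* Put $x=\bar x^\star$, let $x+h$ be the group average of $\widehat x$, and put $u=h_{I^c}$. Then $Ch=C(\widehat x-x^\star)$. Since $x$ is feasible, (6) gives $\Omega(x+h)\le\Omega(\widehat x)\le\Omega(x)$.

Let $z$ be the vector of group sums of $h$. The vector $h_I$ is the group average of an $s$-sparse vector of norm at most $\|z\|_2$. By (6), $\Omega(h_I)\le\omega_s\|z\|_2\le\omega\|Ch\|_2$. The triangle inequality then gives
$$\Omega(x+u)-\Omega(x)\le\omega\|Ch\|_2.\tag{10}$$

*Step 3: comparison at each level.* We claim that, for $0\le k\le|I|$ and $0\le L\le M$,
$$\Lambda(L)\le\frac{W(k+L)-W(k)}{\omega}+\Gamma k.\tag{11}$$
This is trivial if $\Lambda\equiv0$. Otherwise, for $L\ge m$, the pair $(k,L)$ is a window and $\Lambda(L)\le L\tau(k,L)$. If this window is light, $L\tau(k,L)\le\Gamma k$. If it is not, $L\tau(k,L)$ is smaller than the first term of (11). The case $L<m$ follows from the case $L=m$, by (8) and the concavity of $W$.

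Put $k=\pi_x(t)$ and $L=\pi_u(t)$ in (11) and integrate over $t$. By (7) and (10),
$$F(h)\le\|Ch\|_2+\Gamma\|x\|_1\le\|Ch\|_2+\Gamma\|x^\star\|_1.$$
By Lemma 3.2 and (3), either $\|Ch\|_2\le4\varepsilon$ or $2\|Ch\|_2\le F(h)$. In the second case, $\|Ch\|_2\le\Gamma\|x^\star\|_1$. □

## 4 OWL Lower Bounds

### 4.1 General Gaussian Designs

For $s$-sparse signals in the unit ball, Theorem 3.1 (a) and (6) bound the prediction error by $\max\{4\varepsilon,\omega_s\Theta(m)\}$. This bound is also sharp in the worst case.

**Theorem 4.1.** *Let $2\le s\le\min\{n,r\}$ and $m\ge Kn$. For any weights and any $\varepsilon\ge0$, there are a matrix $C$ with unit-norm columns and at most $r$ groups, and an $s$-sparse $x^\star$ with $\|x^\star\|_2\le1$, such that for $\nu=0$, with probability at least $1-2e^{-8n}$, each solution satisfies*
$$\|C(\widehat x-x^\star)\|_2\ge c\min\{1,\ \varepsilon+\omega_s\Theta(m)\}.$$

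### 4.2 Proofs of Theorems 1.1 (ii) and 4.1

Both proofs use a block of irrelevant covariates that can fit any response with small, well-spread coefficients. The next lemma is a variant of the quotient property of Gaussian matrices (Gluskin, 1989; Wojtaszczyk, 2010).

**Lemma 4.1.** *There is a universal integer $K\ge10$ with the following property. Let $m\ge Kn$, let $(k,L)$ be a window, and put $\tau=\tau(k,L)$. There is a replicated design $A_Q$ with at most $(p-k)/2$ columns and at most $r/2$ groups such that, with probability at least $1-e^{-8n}$, every $b$ with $\|b\|_2\le5\sqrt n$ can be written as*
$$b=A_Qu,\qquad \max\{\|u\|_1,\ L\|u\|_\infty\}\le\frac1{4\tau}.$$

*Proof.* Let $R=\min\{(p-k)/L,\ r/m\}\ge1$ and $j=\lfloor m/2\rfloor$. Take $j\lfloor R\rfloor$ groups, each of size $\lfloor L/m\rfloor\ge L/(2m)$. These numbers respect the stated limits. Let $B_Q$ contain one column from each group.

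Arrange the groups in $j$ blocks of $\lfloor R\rfloor$. Let $Y$ be the set of vectors with one entry $\pm1$ in each block and zeros elsewhere. The standard lower bound on Gaussian maxima gives, for a universal $c_0>0$,
$$\operatorname{gw}(Y)=j\,\mathbb E\max_{i\le\lfloor R\rfloor}|g_i|\ge c_0m\sqrt{\log(eR)}=c_0m^{3/2}\tau.$$
Apply Lemma 3.1 to $B_Q^T$, with $T$ the unit sphere of $\mathbb R^n$ and $t=4\sqrt n$. With the stated probability, the support function of $B_Q\operatorname{conv}Y$ on that sphere is at least
$$c_0m^{3/2}\tau-5\sqrt{mn}\ge40\,m\tau\sqrt n.$$
Here we used $\sqrt m\,\tau\ge1$ and chose $K\ge(45/c_0)^2$.

Thus $B_Q\operatorname{conv}Y$ contains the ball of radius $40m\tau\sqrt n$, and $b=B_Q\zeta$ for some $\zeta\in(8m\tau)^{-1}\operatorname{conv}Y$. Spreading each entry of $\zeta$ evenly over its group gives $u$ with $\|u\|_1\le1/(16\tau)$ and $\|u\|_\infty\le1/(4\tau L)$. □

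We will also use that a standard Gaussian vector in $\mathbb R^n$ has norm at most $5\sqrt n$ with probability at least $1-e^{-8n}$.

In both theorems, it suffices to treat the two summands separately and choose the construction belonging to the larger one. For the summand $\varepsilon$, take the replicated design with groups $\{1\}$ and $\{2,\dots,p\}$. Let $x^\star=e_1$ and $\theta=\min\{1,\varepsilon/5\}$. If $\|Ae_1\|_2\le5\sqrt n$, then $(1-\theta)e_1$ is feasible, so
$$w_1|\widehat x_1|\le\Omega(\widehat x)\le(1-\theta)w_1.$$
The error is then at least $\theta$ in both metrics.

For the other summands, put
$$d=\lfloor s/2\rfloor,\qquad J=\{1,\dots,d\},\qquad v=(w_1,\dots,w_d,0,\dots,0)/\omega_d.$$
Then $\|v\|_2=1$, $s\le3d$ and $\omega_s\le2\omega_d$.

*Proof.* (Theorem 1.1 (ii)) Assume $\Gamma=\Gamma(m,\omega_s)>0$. Let $(k,L)$ be a light window attaining it, with mean weight $\mu$ and threshold $\tau$.

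*Step 1: the construction.* Put $k'=\max\{k,d\}$. The design consists of $d$ singleton groups on $J$, one group $G$ of size $k'$, the block $A_Q$ of Lemma 4.1, and one group holding any remaining columns. This is possible because $p-k\ge m$, $r\ge m$ and $m\ge10s$, which give
$$d+k'\le k+s\le k+(p-k)/2,\qquad d+2\le r/2.$$

Let $\beta=1/40$. Choose $G_0\subseteq G$ of size $d$, and set
$$x^\star=\frac13\Big(v+\frac{\mathbf 1_J}{\sqrt d}\Big)+\frac{\beta}{\sqrt d}\mathbf 1_{G_0}.$$
This vector is $s$-sparse and has norm at most 1. Its group average $x=\bar x^\star$ equals $\beta\sqrt d/k'\le\beta/\sqrt d$ on $G$.

Put $\theta=\beta\min\{1,\sqrt s\,\Gamma\}$. Then
$$\theta\le\beta\sqrt s\,L\tau/k'.\tag{12}$$
For $k\ge d$ this is immediate. For $k<d$, it follows from $\sqrt s\,L\tau\ge\sqrt{sm}\ge d$.

Let $V(A)$ be $\Omega(x)$ minus the optimal value of the problem with design $A$ and response $Ax$.

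*Step 2: a lower bound on $V(A)$.* Let $\mathcal E$ be the event that the conclusion of Lemma 4.1 holds and $\|Av\|_2\le5\sqrt n$. On $\mathcal E$, the lemma gives $u$, supported on the columns of $A_Q$, with $Au=Av$. The vector $x-\theta v+\theta u$ is then feasible.

By (12), $\theta\|u\|_\infty\le\beta\sqrt s/(4k')\le\beta\sqrt d/k'$. The magnitudes of this feasible vector are therefore ordered with $J$ first, in its natural order, followed by $G$ and then the support of $u$. Using $w_{d+k'+i}\le w_{k+i}$, Lemma 2.1 and $\mu\le\omega_s\tau$, we get
$$V(A)\ge\theta\omega_d-\frac{\theta\mu}{4\tau}\ge\frac{\theta\omega_d}2.\tag{13}$$

*Step 3: an accurate solution must shrink the sum over $G$.* Suppose that $\mathcal E$ occurs and that some solution $\widehat x=x+h$ has $\|h\|_2\le\theta/300$. Put $a=-\sum_{i\in G}h_i$. Let $\mu_0\le\omega_d/\sqrt d$ be the mean of $w_{d+1},\dots,w_{d+k'}$.

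The rearrangement inequality, averaged over the orderings of $G$, shows that every $x'$ satisfies
$$\Omega(x')\ge\omega_d\langle v,x'\rangle+\mu_0\Big|\sum_{i\in G}x_i'\Big|,$$
with equality at $x'=x$. Taking $x'=\widehat x$ gives
$$V(A)\le\omega_d\|h\|_2+\mu_0\min\{a,\beta\sqrt d\}.$$
Together with (13), this implies
$$a\ge\theta/3\ge100\|h\|_2,\qquad V(A)\le2\beta\omega_d=\omega_d/20.\tag{14}$$

*Step 4: shrinking along $v$ still lowers the norm.* We claim that, for $t\in[0,1]$ and $\sigma\in[0,1/3]$,
$$\Omega(x+th-\sigma v)\le\Omega(x)-tV(A)-0.9\,\omega_d\sigma.\tag{15}$$
Write $th=h^1+h^2$, where $h^1$ holds the entries on $J$ and the entries of magnitude above $1/(6\sqrt d)$. There are at most $36d\|h\|_2^2<d$ entries of the second kind. Hence $\Omega(h^1)\le\omega_{2d}\|h\|_2\le\omega_d/100$.

The entries of $x+h^2-\sigma v$ on $J$ are non-increasing and at least $1/(3\sqrt d)$. All its other entries have magnitude at most $(\beta+1/6)/\sqrt d<1/(3\sqrt d)$. Its OWL norm is thus affine in $\sigma$, with slope $-\omega_d$.

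It follows that the convex function $\varphi(\sigma)=\Omega(x+th-\sigma v)$ satisfies
$$\varphi(1/3)-\varphi(0)\le-\omega_d/3+\omega_d/50\le-0.3\,\omega_d.$$
Convexity gives $\varphi(\sigma)\le\varphi(0)-0.9\,\omega_d\sigma$ on $[0,1/3]$. Convexity of $\Omega$ also gives $\varphi(0)\le\Omega(x)-tV(A)$. This proves (15).

*Step 5: a reflection.* The vectors $f_1=C\mathbf 1_G/k'$ and $f_2=Cv$ are orthonormal. Let $H$ fix their orthogonal complement and satisfy
$$Hf_1=\frac{f_1+f_2}{\sqrt2},\qquad Hf_2=\frac{f_1-f_2}{\sqrt2}.$$
Put $A'=BHC$. Since $H$ is deterministic and orthogonal, and is its own inverse, the pairs $(A,A')$ and $(A',A)$ have the same distribution. Consequently,
$$\mathbb P\{V(A')>V(A)\}\le1/2.\tag{16}$$

We show that the supposition of Step 3 forces $V(A')>V(A)$. The coordinates of $Ch$ along $f_1$ and $f_2$ are $-a$ and $b=\langle v,h\rangle$. Define
$$h'=h+\alpha_1\frac{\mathbf 1_G}{k'}-\alpha_2v,\qquad \alpha_1=a+\frac{b-a}{\sqrt2},\qquad \alpha_2=b+\frac{a+b}{\sqrt2}.$$
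Then $Ch'=HCh$, so $A'h'=Ah$. By (14), $|b|\le a/100$, which gives $0\le\alpha_1\le0.3a$ and $0.6a\le\alpha_2\le a$.

Let $t=\min\{1,1/(3a)\}$. The vector $x+th'$ is feasible for the design $A'$ and response $A'x$, because its residual is $tAh$. Apply (15) with $\sigma=t\alpha_2$, and use $\Omega(\mathbf 1_G/k')\le w_1\le\omega_d$. This gives
$$V(A')\ge tV(A)+t\omega_d(0.9\alpha_2-\alpha_1)\ge tV(A)+t\omega_da/5.$$
If $t=1$, the right side exceeds $V(A)$. If $t<1$, it is at least $\omega_d/15$, which exceeds $V(A)$ by (14).

By (16), with probability at least $1/2-2e^{-8n}\ge0.49$, every solution therefore has error greater than $\theta/300=\min\{1,\sqrt s\,\Gamma\}/12000$. □

*Proof.* (Theorem 4.1) Assume $\Theta=\Theta(m)>0$, let $(0,L)$ attain it, and put $\delta=\min\{1,\omega_d\Theta\}$. Give $C$ the $2d$ columns
$$c_{i,\pm}=\delta e_i\pm\sqrt{1-\delta^2}\,e_0,\qquad i=1,\dots,d.$$
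On further coordinates, add the block of Lemma 4.1 for the window $(0,L)$, and one group holding the remaining columns. The counts are admissible because $p\ge r\ge m\ge10s$.

Let $x^\star_{i,\pm}=v_i/2$, with all other entries zero. Then $Cx^\star=\delta f$, where $f=\sum_{i\le d}v_ie_i$ is a unit vector. With probability at least $1-2e^{-8n}$, Lemma 4.1 gives $u$ with $A_Qu=Bf$. The vector $\delta u$ is feasible, so Lemma 2.1 yields
$$\Omega(\widehat x)\le\frac{\delta}{4\Theta}\le\frac{\omega_d}4.$$
It follows that
$$\langle f,C\widehat x\rangle=\delta\sum_{i\le d}v_i(\widehat x_{i,+}+\widehat x_{i,-})\le\frac{2\delta\,\Omega(\widehat x)}{\omega_d}\le\frac\delta2.$$
Hence $\|C(\widehat x-x^\star)\|_2\ge\delta/2\ge\min\{1,\omega_s\Theta\}/4$. □

## 5 Conclusion

For strictly decreasing weights and $2\le s\le n$, we have determined the worst-case error of constrained OWL regression under replicated Gaussian designs, up to truncation at 1 and universal factors in the error and the sample size. Large active groups push irrelevant covariates onto the smallest weights, and the resulting error is governed by the light windows. This mechanism gives the rate $s/n$ for OSCAR, and it explains why exact recovery can require many more measurements than estimation at a fixed precision.

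The lower bounds concern the OWL estimator under the least favourable group sizes, and a particular design may be much easier. We leave open a two-sided formula for prescribed group sizes, sharp numerical constants, and the corresponding rates for penalized OWL with stochastic noise.

## Appendix A: Evaluating $\Gamma$

Throughout this appendix, $\Gamma=\Gamma(m,\omega_s)$. Upper bounds on $\Gamma$ are used in Theorem 1.1 (i) with $m=\lfloor cn\rfloor$, and lower bounds are used in Theorem 1.1 (ii) with $m=Kn$.

*Proof.* (Corollary 1.1) Let $(k,L)$ be a light window, with mean weight $\mu$ and threshold $\tau$, and put $M=p-k$. We use $\omega_s\le\sqrt s\,w_1$ and $\mu(k,M)\le\mu$. For $m\ge s$ we also have $\tau^2\le\log(er/s)/m$.

(a) Let $m\ge16\kappa^2s\log(er/s)$. Then $\mu(k,M)\le\omega_s\tau\le\bar w/4$, so $kw_1\ge W(k)\ge3p\bar w/4$. Also $L\tau\le L\sqrt{\log(ep/L)/m}\le p/\sqrt m$. Hence $\Gamma\le4\kappa/(3\sqrt m)$.

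(b) Let $m\ge64s\log(er/s)$. The OSCAR weights satisfy $w_i\ge w_1(p-i)/p$, so
$$\mu\ge\frac{w_1(M-1)}{2p}\ge\frac{w_1M}{4p}.$$
Lightness gives $M/p\le4\sqrt s\,\tau\le1/2$, and thus $k\ge p/2$. Therefore
$$\frac{L\tau}k\le2\,\frac LM\,\frac Mp\,\tau\le\frac{8\sqrt s}{m}\,\frac LM\log\frac{eM}L\le\frac{8\sqrt s}m.$$

For the lower bound, scale the weights to $w_i=p-i$, and let $2s\le m\le\min\{r,(sp^2)^{1/3}\}$. Then $\omega_s\ge\sqrt s\,p/2$. The integer $M_0=\lfloor p\sqrt{s/m}\rfloor$ lies between $m$ and $p$. The window $(p-M_0,M_0)$ has threshold $m^{-1/2}$ and mean weight $(M_0-1)/2\le\omega_s/\sqrt m$, so it is light. Hence
$$\Gamma\ge\frac{M_0}{p\sqrt m}\ge\frac{\sqrt s}{2m}.$$

(c) Here $D\le\omega_s^2\le2D$. Let $m\ge4D$, and put $t=\log(ep/L)$. Lightness gives
$$1\le\log\frac{ep}{k+L}=w_{k+L}^2\le\frac{2Dt}m\le\frac t2.$$
Thus $t\ge m/(2D)\ge2$ and $k/L\ge e^{t/2}-1\ge e^{t/2}/2$. Since $\sqrt t\,e^{-t/2}$ decreases for $t\ge1$,
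$$\frac{L\tau}k\le2e^{-t/2}\sqrt{t/m}\le\sqrt{2/D}\;e^{-m/(4D)}.\qquad\square$$

In the upper bounds of (b) and (c), every light window has $k>s$. For independent columns, Theorem 3.1 (b) with $k_0=s$ therefore bounds the error by $4\varepsilon$ once $n\ge K_1s\log(ep/s)$. This is the comparison made in Section 1.2.

*Proof.* (Corollary 1.2) The function $\psi(j,\rho)=\rho\log(1+j/\rho)$ increases in both arguments and satisfies
$$\min\{j,\rho\}\log2\le\psi(j,\rho)\le\min\{j,\sqrt{j\rho}\}.\tag{17}$$
In particular, $n^\star\ge\log2$. By Theorem 1.1, it suffices to show that a light window exists if $m\le n^\star/2$, and that none exists if $m>4n^\star$.

Suppose that $m\le\psi(j,\rho_j)/2$ for some $j\le r$. Then $(p-j,m)$ is a window, with $\mu\le w_{p+1-j}$ and $\tau^2=\log(ej/m)/m$. It is light if $\rho_j=\infty$. Otherwise, put $t=j/\rho_j$. The inequality $\log(1+t)\le t/\sqrt{1+t}$ gives $j/m\ge\sqrt{1+t}$, so
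$$\tau^2\ge\frac{\log(1+t)}{2m}\ge\frac1{\rho_j}.$$
Hence $\mu\le\omega_s\tau$, and the window is light.

Conversely, let $(k,L)$ be light. Put $R=\min\{(p-k)/L,\ r/m\}$ and $\ell=\log(eR)$. Let $i=k+\lceil L/2\rceil$ and $j=\min\{r,\ p+1-i\}$. Then
$$j\ge\tfrac12\min\{r,p-k\}\ge\tfrac12mR,\qquad w_{p+1-j}\le w_i\le2\mu\le2\omega_s\sqrt{\ell/m}.$$
Thus $\rho_j\ge m/(4\ell)$. Since $1+2R\log(eR)\ge eR$ for $R\ge1$,
$$n^\star\ge\frac m{4\ell}\log(1+2R\ell)\ge\frac m4.\qquad\square$$

It remains to verify the table, where $r=p$ and $s\le p/2$.

- If $w_1\le2w_p$, then $\rho_j\asymp s$ for all $j$, so $n^\star\asymp s\log(ep/s)$.
- For SLOPE, $\rho_j\le2D$ for all $j$, and $\rho_{\lceil p/2\rceil}\ge D/2$. Hence $n^\star\asymp D\log(1+p/D)\asymp s\log^2(ep/s)$.
- For OSCAR with $\lambda_1=0$, we have $\rho_j\asymp sp^2/j^2$ for $j\ge2$. By (17), every term is $O((sp^2)^{1/3})$, and the term with $j=\lceil(sp^2)^{1/3}\rceil$ has this order.
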